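# Asymptotics of a Global Kernel Estimator in Varying-Coefficient Mixed Effects Models: A Short Proof for Stable Kernels and a Corrected Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Xue, Pu and Yan (2020) state that their global kernel estimator for sparse functional responses is uniformly consistent and asymptotically normal. We show that the normality theorem is false as stated: for the Epanechnikov kernel, the limiting variance is strictly larger than claimed. We derive uniform consistency, and the normality theorem with the correct constant, from one linear identity. Our hypotheses are stronger than theirs in three respects. The kernel must have bounded variation and satisfy a stability condition, which we verify for the Epanechnikov and indicator kernels. Very small bandwidths are excluded, although the order $n^{-1/5}$ is covered. For normality, the covariance estimator must converge at stated rates.

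**Keywords** Varying-coefficient models · Within-subject correlation · Equivalent kernel · Nyström method · Asymptotic normality

## 1 Introduction

Repeated measurements on a subject are usually correlated, and a smoother can gain precision by using this correlation. A standard setting for the problem is the varying-coefficient mixed effects model

$$Y_{ij}=x_i^T\alpha(t_{ij})+e_{ij},\qquad e_{ij}=\eta_i(t_{ij})+\varepsilon_{ij},\qquad j\le m_i,\quad i\le n. \tag{1}$$

Here $\alpha:[0,1]\to\mathbb R^p$ is unknown and the times $t_{ij}$ have density $f$. The processes $\eta_i$ are centred with covariance $\Sigma$, and the errors $\varepsilon_{ij}$ are centred with variance $\sigma^2$. The covariates, times, processes and errors form four independent i.i.d. families.

Wang (2003) introduced an iterative kernel estimator that exploits within-subject correlation. Lin et al. (2004) related it to smoothing splines, and Huggins (2006) gave a closed form. Chen et al. (2010) proposed a global smoother for hazard regression, which mixes a local linear fit with the current estimate. Zhou et al. (2018) adapted this to sparse functional data, and Cai et al. (2020) extended it to model (1).

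The proof of Cai et al. follows that of Zhou et al., and we know of no later one. It combines an empirical process lemma, uniform convergence over a function class, an Arzelà–Ascoli argument, and expansions of both the level and the slope equations. Their main result, Theorem 2, gives a limiting variance proportional to $\int K^2$, where $K$ is the kernel.

That constant is wrong, so the theorem cannot be proved at its stated strength. We prove it with $\int K^2$ replaced by $\int (K^*)^2$, for an explicit kernel $K^*$. The bias, the integral operator and the order of the remainder are unchanged. We assume a stable kernel of bounded variation, $nh^4/\log n\to\infty$, and rates for the covariance estimator in the supremum and Lipschitz norms. Uniform consistency needs the same kernel condition and $nh^3/\log n\to\infty$, but no covariance rates.

The simplification has three sources:

(i) The estimating equation is linear, so one norm inequality gives existence, uniqueness and consistency.

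(ii) Up to $O(h)$, its population operator is a product of two factors. One depends only on the kernel and bandwidth, and the other only on the model.

(iii) The model factor is positive definite, so no identifiability condition is needed.

The tools are classical. The operator identity in Appendix A.2 comes from the theory of the Nyström method (Anselone 1971; Atkinson 1997, Chap. 4). That theory was applied to empirical measures by von Luxburg et al. (2008) and, recently, by Freeman and Kristensen (2026). Reducing kernel sums to sums over intervals goes back to Nadaraya (1965). The cut-off in Appendix A.3 is a standard commutator device. No lemma of Cai et al. or Zhou et al. is used.

Section 2 describes the estimator, and Sect. 3 states the results. Section 4 gives counterexamples to the original statements, and Sect. 5 concludes. The conditions and proofs are in the Appendix.

## 2 Methods

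### 2.1 The estimator

Let $K$ be a bounded symmetric density vanishing outside $[-1,1]$, and let $h$ be a bandwidth. For a target point $t$, write

$$s_{ij}=(t_{ij}-t)/h,\qquad K_{ij}=K(s_{ij}),\qquad z(s)=(1,s)^T.$$

Let $V_i=\{\Sigma(t_{ij},t_{ik})\}_{j,k}+\sigma^2I_{m_i}$, and let $W_i=(W_i^{jk})$ be its inverse. Estimators $\widehat\Sigma$ and $\widehat\sigma^2$ give $\widehat V_i$ and $\widehat W_i$ in the same way. Equation (9) of Cai et al. is

$$\sum_{i,j,k}K_{ij}\widehat W_i^{jk}\,z(s_{ij})\otimes x_i\Big[Y_{ik}-K_{ik}x_i^T\{\widehat\alpha(t)+s_{ik}\widehat b(t)\}-(1-K_{ik})x_i^T\widehat\alpha(t_{ik})\Big]=0, \tag{2}$$

where $\widehat b$ estimates $h\dot\alpha$. As in their proofs, the estimator is a solution of (2) for all $t\in[0,1]$.

### 2.2 Stable kernels and the equivalent kernel

Put $\nu_r=\int s^rK^2(s)\,ds$ and $U_t=\{s\in[-1,1]:t+hs\in[0,1]\}$. Define

$$N(t)=\int_{U_t}z(s)z(s)^TK^2(s)\,ds,\qquad L_t(s)=(1,0)N(t)^{-1}z(s)K(s),$$

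$$\mathcal Su(t)=\int_{U_t}L_t(s)\{1-K(s)\}u(t+hs)\,ds.$$

For $h\le1/2$, the set $U_t$ contains $[0,1]$ or $[-1,0]$, so $N(t)^{-1}$ is uniformly bounded. Note that $\int_{U_t}L_tK=1$.

Let $\|\cdot\|$ be the supremum norm and $\mathcal I$ the identity operator. We call $K$ *stable* if there is a constant $C$ such that

$$\|u\|\le C\|(\mathcal I+\mathcal S)u\|$$

for all bounded Borel functions $u$ on $[0,1]$ and all small $h$. This is a deterministic property of $K$ alone.

Since $K-K^2\le1/4$, we have, for every real $\omega$,

$$\Lambda(\omega):=1-\int_{-1}^1(K-K^2)(s)(1-\cos\omega s)\,ds\ \ge\ \frac12\Big(1+\frac{\sin\omega}{\omega}\Big)>0. \tag{3}$$

Let $\mathcal F$ denote the Fourier transform. Wiener's lemma states that if $k\in L^1(\mathbb R)$ and $1+\mathcal Fk$ has no real zero, then $k+l+k*l=0$ for a unique $l\in L^1(\mathbb R)$ (see Gelfand et al. 1964). Apply it to $k=(K-K^2)/\nu_0$, for which $1+\mathcal Fk=\Lambda/\nu_0$, and set

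$$K^*=(K+l*K)/\nu_0,\qquad \nu^*=\int (K^*)^2.$$

Then $K^*$ is bounded and integrable, and $\mathcal FK^*=\mathcal FK/\Lambda$.

## 3 Asymptotic properties

Write $\Omega=E(x_ix_i^T)$ and

$$\gamma_{1n}(t)=\frac1n\sum_{i,j}E(W_i^{jj}\mid t_{ij}=t),\qquad \gamma_{2n}(t,y)=\frac1n\sum_i\sum_{j\ne k}E(W_i^{jk}\mid t_{ij}=t,\ t_{ik}=y).$$

Let $\gamma_1,\gamma_2$ be their limits, and define

$$\mathcal Au(t)=\int_0^1\frac{\gamma_2(t,y)}{\gamma_1(t)}u(y)f(y)\,dy.$$

We also use

$$r_n=(nh)^{-1/2},\qquad \rho_n=n^{-1/2}h^{-1},\qquad \delta_n=\|\widehat\Sigma-\Sigma\|+|\widehat\sigma^2-\sigma^2|.$$

Conditions (B1)–(B5) are listed in Appendix A.1.

**Theorem 1** *Under (B1)–(B4), equation (2) has a unique solution with probability tending to one, and*

$$\|\widehat\alpha-\alpha\|=O_p(\rho_n+\delta_n)=o_p(1).$$

**Theorem 2** *Under (B1)–(B5), for each $t\in(0,1)$,*

$$(\mathcal I+\mathcal A)(\widehat\alpha-\alpha)(t)=r_n\Gamma^*(t)^{1/2}\varphi_n+\tfrac12\nu_2h^2\ddot\alpha(t)+o_p(r_n),$$

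*where $\Gamma^*(t)=\nu^*\{\Omega f(t)\gamma_1(t)\}^{-1}$ and $\varphi_n\xrightarrow{\mathcal L}N(0,I_p)$.*

**Corollary 3** *Under (B1)–(B5), for each $t\in(0,1)$,*

$$\sqrt{nh}\,\big\{\widehat\alpha(t)-\alpha(t)-\tfrac12\nu_2h^2(\mathcal I+\mathcal A)^{-1}\ddot\alpha(t)\big\}\xrightarrow{\mathcal L}N\{0,\Gamma^*(t)\}.$$

**Proposition 4** *(a) If $K\le1$, then $\nu^*\ge\nu_0$, with equality exactly when $K$ is almost everywhere an indicator function.*

*(b) Indicator kernels and the Epanechnikov kernel $\frac34(1-s^2)_+$ are stable.*

**Remark 1** Theorem 2 of Cai et al. has $\nu_0$ in place of $\nu^*$. Their evaluation of the term called $W_2$ in their Appendix A.3 treats $\widehat\alpha-\alpha$ as constant across a window. Its random part, however, changes across a window by an amount comparable to its size. The convolution with $K-K^2$ must therefore be inverted, and this produces $K^*$. For indicator kernels the convolution vanishes and their constant is correct.

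**Remark 2** Their Corollary 3 applies $(\mathcal I+\mathcal A)^{-1}$ to the standard deviation as well as to the bias. Corollary 3 above shows that it acts on the bias alone.

## 4 Examples

In all three examples, $p=1$, $x_i=1$, $m_i=2$, $f=1$, $\alpha=0$ and $\eta_i=0$. Thus $\mathcal A=0$, and the model conditions of Cai et al. hold. Their Condition (C6) asks only for uniformly consistent pilot estimators. Their Condition (C7) asks that $nh^5\to c$ and $nh/(\log n)^2\to\infty$.

**Example 5 (the stated variance is wrong)** Take standard normal errors, $\widehat V_i=V_i$, $h=n^{-1/5}$ and the Epanechnikov kernel, which is the kernel of their simulations. Their Theorem 2 asserts that $\sqrt{nh}\,\widehat\alpha(t)$ has limit law $N(0,\nu_0/2)$. By Theorem 2 and Proposition 4, the limit law is $N(0,\nu^*/2)$ with $\nu^*>\nu_0$.

In the next two examples $K=1_{[-1/2,1/2]}$ and $\widehat V_i$ is diagonal. Equation (2) is then weighted local linear least squares.

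**Example 6 (normality needs more than a consistent covariance estimator)** Let $\varepsilon_{ij}=\pm1$ with equal probabilities, $h=n^{-1/5}$ and $\delta=1/\log n$. Set $\widehat\sigma^2=1-\delta$ and $\widehat\Sigma(t_{ij},t_{ij})=\delta(1+Y_{ij})$, with $\widehat\Sigma=0$ elsewhere. These estimators are uniformly consistent.

The weights are proportional to $1-\delta Y_{ij}$, and $(1-\delta Y_{ij})Y_{ij}=Y_{ij}-\delta$. The normal equations therefore give $\widehat\alpha(t)=-\delta\{1+o_p(1)\}$, which is far larger than $r_n$.

**Example 7 (consistency can fail when $c=0$)** Take $\widehat V_i=V_i$, $h=(\log n)^3/n$, and symmetric errors with $P(|\varepsilon_{ij}|>y)=y^{-3}$ for $y\ge1$. Let $t$ be the time of the largest absolute error. With probability tending to one, that error exceeds $n^{1/4}$ in absolute value.

The window at $t$ contains $O_p(\log^3n)$ observations. The leverage of the extreme observation is at least the reciprocal of this number. Its sign is symmetric and independent of everything else, so $P(\|\widehat\alpha\|>1)\ge1/2-o(1)$.

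## 5 Conclusions

Under (B1)–(B5), one linear identity yields both the uniform consistency and the limit law of the global kernel estimator. The variance is governed by $K^*$.

These results do not cover the whole of the original hypotheses. Examples 6 and 7 show that some strengthening of the covariance and bandwidth conditions is unavoidable, but we do not claim that ours is the weakest possible. We have not determined whether every kernel is stable. Nor do we address convergence of the iteration used to compute the solution of (2).

## Appendix

### A.1 Regularity conditions and notation

- **(B1)** $K$ is a symmetric density that vanishes outside $[-1,1]$, has bounded variation, and is stable.
- **(B2)** The $m_i$ are nonrandom with $2\le m_i\le M$, and the limits $\gamma_1,\gamma_2$ exist. The density $f$ is positive and Lipschitz on $[0,1]$. The $x_i$ are bounded and $\Omega$ is positive definite. Also $\alpha\in C^3[0,1]$, $\Sigma$ is Lipschitz and $\sigma^2>0$.
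- **(B3)** $\delta_n=o_p(1)$.
- **(B4)** $nh^5=O(1)$ and $nh^3/\log n\to\infty$.
- **(B5)** $nh^4/\log n\to\infty$, $\delta_n=o_p(\rho_n)$, and the Lipschitz constant of $\widehat\Sigma-\Sigma$ is $o_p(h^{1/2})$.

Conditions (B2) and (B3) correspond to (C2)–(C6) of Cai et al., with their standing assumptions on the covariance made explicit. Our bandwidth conditions follow from their (C7) whenever $c>0$. In that case (B5) asks for the rates $o_p(n^{-3/10})$ and $o_p(n^{-1/10})$. These are slower than the usual rates for a twice differentiable surface and its gradient, which are $n^{-1/3}$ and $n^{-1/6}$ up to logarithms. Like their (C6), this is a hypothesis on the pilot estimator, and we do not verify it for a particular smoother.

Below, $C$ and $c$ are positive constants, $\|\cdot\|_1$ is the norm of $L^1[0,1]$, and $\|\phi\|_v$ is $\|\phi\|$ plus the total variation of $\phi$. Order symbols are uniform in $t$ unless $t$ is said to be fixed. The design $\mathcal X$ consists of all $x_i$ and $t_{ij}$.

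The eigenvalues of $V_i$ lie in $[\sigma^2,C]$, and $W_i$ is Lipschitz in the observation times. Hence $\gamma_{1n}$ and $\gamma_{2n}$ are uniformly bounded and uniformly Lipschitz, they converge uniformly, and $\gamma_{1n}\ge c$. Also $\widehat W_i-W_i=O(\delta_n)$ uniformly in $i$, with probability tending to one.

Define $\mathcal A_n$ like $\mathcal A$, using $\gamma_{1n}$ and $\gamma_{2n}$. With $e_i=(e_{ij})_j$, put

$$H(t)=f(t)\gamma_{1n}(t)\Omega,\qquad \Phi_{ij}(t)=L_t(s_{ij})H(t)^{-1},$$

$$\zeta_{ij}=x_i(W_ie_i)_j,\qquad g=\frac1{nh}\sum_{i,j}\Phi_{ij}\zeta_{ij}.$$

Let $\widehat g$ be $g$ with $\widehat W_i$ in place of $W_i$ in $\zeta_{ij}$. The entries of $N(\cdot)$ have total variation at most $2\nu_0$, so $\|\Phi_{ij}\|_v\le C$.

**Lemma 1** *Assume (B2) and (B4). Let $c_{ijk}$ be uniformly bounded functions of the design of subject $i$. The following bounds hold uniformly over $t\in\mathbb R$, over $\psi$ vanishing outside $[-1,1]$ with $\|\psi\|_v\le1$, and over $\phi$ with $\|\phi\|_v\le1$.*

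*(a) The sum $(nh)^{-1}\sum_{i,j,k}c_{ijk}\psi(s_{ij})\phi(t_{ik})$ differs from its expectation by $O_p(\lambda_n)$, where $\lambda_n=r_n\sqrt{\log n}$.*

*(b) $(nh)^{-1}\sum_{i,j}\psi(s_{ij})\zeta_{ij}=O_p(\rho_n)$.*

*(c) $(nh)^{-1}\sum_{i,j}1\{|s_{ij}|\le1\}(1+|e_i|)=O_p(1)$.*

*Proof.* A function of bounded variation on an interval is a constant plus a difference of monotone functions. Integrating over their level sets writes it as a signed mixture of indicators of subintervals, with total mass at most its norm $\|\cdot\|_v$. So we may replace $\psi(s_{ij})$ and $\phi(t_{ik})$ by $1\{t_{ij}\in J\}$ and $1\{t_{ik}\in J'\}$, for intervals $J,J'$ with $|J|\le2h$.

For (a), we may assume $c_{ijk}\ge0$. Bracket $J$ and $J'$ between intervals with endpoints in $n^{-1}\mathbb Z$. This changes the expectation of the unnormalized sum by $O(1)$. For each of the $O(n^4)$ resulting pairs, the subjects contribute independent bounded terms with total variance $O(nh)$. By Bernstein's inequality, a deviation larger than $A\sqrt{nh\log n}$ has probability at most $2n^{-5}$ when $A$ is large. A union bound proves (a).

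For (b), condition on $\mathcal X$, fix $j$, and order the subjects with $m_i\ge j$ by $t_{ij}$. The $\zeta_{ij}$ are independent and centred, with bounded variances. By Kolmogorov's maximal inequality, their sums over intervals are uniformly $O_p(\sqrt n)$. Summing over $j\le M$ gives (b).

The same argument applies to $|e_i|-E(|e_i|\mid\mathcal X)$. Together with (a), it gives (c). ∎

**Lemma 2** *Assume (B2), and let $\mathcal B$ be $\mathcal A_n$ or $\mathcal A$. For bounded Borel $u$,*

$$\|u\|\le C\|(\mathcal I+\mathcal B)u\|,\qquad \|\mathcal Bu\|\le C\|(\mathcal I+\mathcal B)u\|_1.$$

*Proof.* It suffices to treat scalar $u$. By the definitions,

$$\int u\,(u+\mathcal A_nu)\,f\gamma_{1n}=\frac1n\sum_iE\sum_{j,k}W_i^{jk}u(t_{ij})u(t_{ik})\ge c\int u^2,$$

and this inequality passes to the limit. Put $w=(\mathcal I+\mathcal B)u$. The Cauchy–Schwarz inequality gives $\|u\|_1\le C\|w\|$. Since $\mathcal B$ has a bounded kernel, $\|u\|\le\|w\|+C\|u\|_1\le C\|w\|$. Applying this bound to $\mathcal Bu$ gives $\|\mathcal Bu\|\le C\|\mathcal Bw\|\le C\|w\|_1$. ∎

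In particular, $\mathcal I+\mathcal A$ is invertible on $C[0,1]$, by the Fredholm alternative.

Call a random function $X_n$ *negligible* if, with probability tending to one, $|X_n(t)|\le a_nZ_n(t)$ for all $t$. Here $a_n=o_p(r_n)$ does not depend on $t$, and $Z_n\ge0$ satisfies $E\{Z_n(t)\mid\mathcal X\}\le1$ for all $t$. A negligible function is $o_p(r_n)$ at each fixed point and in $L^1[0,1]$. Negligibility is preserved by sums. It is also preserved by operators $X\mapsto\int X(y)\,\mu_t(dy)$, where the signed measures $\mu_t$ depend only on $\mathcal X$ and have total variation $O_p(1)$ uniformly in $t$. These facts follow from Fubini's theorem and Markov's inequality.

**Lemma 3** *Under (B1)–(B5), $\widehat g-g$ is negligible.*

*Proof.* Partition $[0,1]^2$ into $\lceil1/\rho_n\rceil^2$ equal squares $Q$. On each square, $\widehat\Sigma-\Sigma$ differs from its central value $d_Q$ by $o_p(h^{1/2}\rho_n)=o_p(r_n)$. Let $B_{iQ}$ be the matrix with entries $1\{(t_{ij},t_{ik})\in Q\}$. Add an index $Q=0$, with $B_{i0}=I_{m_i}$ and $d_0=\widehat\sigma^2-\sigma^2$. Since $\delta_n^2=o_p(r_n)$, we have, uniformly in $i$,

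$$\widehat W_i-W_i=-W_i(\widehat V_i-V_i)W_i+O(\delta_n^2)=-\sum_Qd_QW_iB_{iQ}W_i+o_p(r_n).$$

By Lemma 1(c),

$$|\widehat g-g|\le\delta_n\sum_Q|Z_Q|+o_p(r_n),\qquad Z_Q=\frac1{nh}\sum_{i,j}\Phi_{ij}x_i(W_iB_{iQ}W_ie_i)_j.$$

For each subject, at most $M^2+1$ of the matrices $B_{iQ}$ are nonzero. Independence across subjects and Lemma 1(c) therefore give $\sum_QE\{|Z_Q(t)|^2\mid\mathcal X\}=O_p(r_n^2)$. By the Cauchy–Schwarz inequality, $E\{\sum_Q|Z_Q(t)|\mid\mathcal X\}=O_p(r_n/\rho_n)$. The claim follows because $\delta_n=o_p(\rho_n)$. ∎

### A.2 Proof of Theorem 1

Put

$$u=\widehat\alpha-\alpha,\qquad v=\widehat b-h\dot\alpha,\qquad \Delta_n=\|u\|+\rho_n+\delta_n,\qquad \kappa_n=h+\lambda_n/h+\delta_n.$$

By (B3) and (B4), $\kappa_n=o_p(1)$ and $h^2=O(\rho_n)$. None of the $O_p$ factors below depends on $u$.

*Step 1: eliminating the slope.* Let $R_{ik}=\alpha(t_{ik})-\alpha(t)-hs_{ik}\dot\alpha(t)$. Equation (2) is equivalent to

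$$G(t)\binom{u(t)}{v(t)}=\frac1{nh}\sum_{i,j,k}K_{ij}\widehat W_i^{jk}\,z(s_{ij})\otimes H(t)^{-1}x_i\big\{e_{ik}+K_{ik}x_i^TR_{ik}-(1-K_{ik})x_i^Tu(t_{ik})\big\}, \tag{A.1}$$

where

$$G(t)=\frac1{nh}\sum_{i,j,k}K_{ij}K_{ik}\widehat W_i^{jk}\,z(s_{ij})z(s_{ik})^T\otimes H(t)^{-1}x_ix_i^T.$$

Lemma 1(a) and the Lipschitz continuity of $H$ give, for $\psi$ as in that lemma,

$$\frac1{nh}\sum_i\sum_{j\ne k}K_{ij}K_{ik}=O_p(\kappa_n),\qquad \frac1{nh}\sum_{i,j}\psi(s_{ij})W_i^{jj}H(t)^{-1}x_ix_i^T=I_p\int_{U_t}\psi+O_p(\kappa_n). \tag{A.2}$$

Hence $G=N\otimes I_p+O_p(\kappa_n)$. With probability tending to one, $G^{-1}$ is therefore bounded, and every solution of (A.1) is bounded and Borel.

Where $K_{ik}\ne0$, we have $R_{ik}=\frac12h^2s_{ik}^2\ddot\alpha(t)+O(h^3)$. By Lemma 1(b) and (c), the right side of (A.1) is $O_p(1)\Delta_n$, and $\|\widehat g\|=O_p(\rho_n+\delta_n)$. Solving (A.1) for $u(t)$ and using (A.2) yields

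$$u+\mathcal T_nu=\widehat g+\beta+O_p(\kappa_n)\Delta_n, \tag{A.3}$$

where

$$\mathcal T_nu(t)=\frac1{nh}\sum_{i,j,k}\Phi_{ij}(t)\big(1-1_{\{j=k\}}K_{ij}\big)W_i^{jk}x_ix_i^Tu(t_{ik}),$$

$$\beta(t)=\tfrac12h^2\ddot\alpha(t)\int_{U_t}s^2L_t(s)K(s)\,ds.$$

*Step 2: factoring the population operator.* For a nonrandom bounded function $\phi$, the expectation of $\mathcal T_n\phi(t)$ is

$$\mathcal T\phi(t)=\int_{U_t}L_t(s)H(t)^{-1}H(t+hs)\big[\{1-K(s)\}\phi(t+hs)+\mathcal A_n\phi(t+hs)\big]\,ds.$$

Now $H(t)^{-1}H(t+hs)=I_p+O(h)$, the function $\mathcal A_n\phi$ has Lipschitz constant at most $C\|\phi\|$, and $\int_{U_t}L_tK=1$. Splitting $L_t=L_t(1-K)+L_tK$ in the second term gives, in operator norm,

$$\mathcal I+\mathcal T=(\mathcal I+\mathcal S)(\mathcal I+\mathcal A_n)+O(h). \tag{A.4}$$

*Step 3: the identity.* By Lemma 1, $\|\mathcal T_n\|=O_p(1)$ and

$$\|(\mathcal T-\mathcal T_n)\phi\|\le O_p(\lambda_n)\|\phi\|_v\quad\text{simultaneously for all }\phi. \tag{A.5}$$

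The sum defining $\mathcal T_nu$ has at most $M^2n$ terms, each with $\|\cdot\|_v$ norm at most $C\|u\|$ as a function of $t$. Thus $\|\mathcal T_nu\|_v\le C\|u\|/h$. Also $\|\beta\|_v\le Ch^2$. Insert these bounds and (A.3)–(A.5) into the Nyström identity

$$(\mathcal I+\mathcal T)u=(\mathcal I+\mathcal T-\mathcal T_n)(u+\mathcal T_nu)-(\mathcal T-\mathcal T_n)\mathcal T_nu.$$

The result is

$$(\mathcal I+\mathcal S)(\mathcal I+\mathcal A_n)u=(\mathcal I+\mathcal T-\mathcal T_n)\widehat g+\beta+O_p(\kappa_n)\Delta_n. \tag{A.6}$$

Stability and Lemma 2 now give $\|u\|\le O_p(\rho_n+\delta_n)+o_p(1)\|u\|$, which proves the rate.

Finally, (A.1) determines $(u,v)$ from the finitely many values $u(t_{ik})$, and these values solve a square linear system. For the homogeneous system, in which the $e_{ik}$ and $R_{ik}$ are deleted, the same argument gives $\|u\|\le o_p(1)\|u\|$. So the system is nonsingular with probability tending to one. ∎

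### A.3 Proof of Theorem 2

Put $w=(\mathcal I+\mathcal A_n)u$.

*Step 1: the remainder.* Under (B5), $\Delta_n=O_p(\rho_n)$ and $\kappa_n=o_p(h^{1/2})$. Since $h^{1/2}\rho_n=r_n$, the last term of (A.6) is uniformly $o_p(r_n)$. Applying (A.5) to each $\Phi_{ij}$ and using independence across subjects gives

$$E\{|(\mathcal T-\mathcal T_n)g(t)|^2\mid\mathcal X\}=O_p(\lambda_n^2\rho_n^2)=o_p(r_n^2).$$

Together with Lemma 3, this shows that

$$(\mathcal I+\mathcal S)w-g-\beta\quad\text{is negligible.} \tag{A.7}$$

*Step 2: inverting the kernel factor.* With $k$ and $l$ as in Sect. 2.2, define, for bounded Borel functions on $\mathbb R$,

$$\mathcal S_0\phi(t)=\int k(s)\phi(t+hs)\,ds,\qquad \mathcal R\phi(t)=\phi(t)+\int l(s)\phi(t+hs)\,ds.$$

Then $\mathcal R=(\mathcal I+\mathcal S_0)^{-1}$, with norm bounded independently of $h$. Let

$$\xi(t)=\frac1{nh}\sum_{i,j}K_{ij}\zeta_{ij},\qquad \xi^*(t)=\frac{\mathcal R\xi(t)}{\nu_0}=\frac1{nh}\sum_{i,j}K^*(s_{ij})\zeta_{ij},$$

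$$w_0=H^{-1}\xi^*+\tfrac12\nu_2h^2\ddot\alpha.$$

By Lemma 1(b), $\|\xi^*\|$ and $\|w_0\|$ are $O_p(\rho_n)$.

On $[h,1-h]$ we have $L_t=K/\nu_0$ and $\mathcal S=\mathcal S_0$. Since $H^{-1}$ and $\ddot\alpha$ are Lipschitz and $1+\int k=1/\nu_0$, on this interval

$$(\mathcal I+\mathcal S)w_0=\nu_0^{-1}\big(H^{-1}\xi+\tfrac12\nu_2h^2\ddot\alpha\big)+O_p(h\rho_n)=g+\beta+o_p(r_n).$$

Let $F=(\mathcal I+\mathcal S)(w-w_0)$ on $[h,1-h]$, and $F=0$ elsewhere. By (A.7), $F$ is negligible, and hence so is $\mathcal RF$. The function $d=w-w_0-\mathcal RF$ on $[0,1]$ satisfies $\|d\|=O_p(\rho_n)$, and $(\mathcal I+\mathcal S_0)d=0$ on $[h,1-h]$.

Let $\chi(t)=\min(t,1-t)$, and extend $\chi d$ by zero outside $[0,1]$. Then

$$|(\mathcal I+\mathcal S_0)(\chi d)|\le Ch\|d\|\quad\text{on }\mathbb R.$$

On $[h,1-h]$ this holds because $\chi$ is Lipschitz. At any other point, only values $\chi\le2h$ are involved. Applying $\mathcal R$ gives

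$$|d(t)|\le C\|d\|\min\{1,h/\chi(t)\}.$$

So $d(t)=O_p(h\rho_n)$ for fixed $t\in(0,1)$, and $\|d\|_1=O_p\{h\rho_n\log(1/h)\}$. Consequently

$$w-w_0=o_p(r_n)\quad\text{at each fixed }t\in(0,1)\text{ and in }L^1[0,1]. \tag{A.8}$$

*Step 3: the limit law.* Since $W_iV_iW_i=W_i$, we have $E(\zeta_{ij}\zeta_{ik}^T\mid\mathcal X)=W_i^{jk}x_ix_i^T$. Hence

$$nh\operatorname{cov}\{\xi^*(t)\}=\int_{\{s:\,0\le t+hs\le1\}}K^*(s)^2H(t+hs)\,ds+O(h). \tag{A.9}$$

The $O(h)$ term collects the pairs $j\ne k$, and its bound uses the integrability of $K^*$.

The right side of (A.9) is uniformly bounded, so $\|w\|_1=O_p(r_n)$ by (A.8). Lemma 2 then gives $\|u\|_1=O_p(r_n)$. The kernel of $\mathcal A-\mathcal A_n$ tends to zero uniformly, so $\|(\mathcal A-\mathcal A_n)u\|=o_p(r_n)$. Thus (A.8) also holds with $(\mathcal I+\mathcal A)u$ in place of $w$.

Fix $t\in(0,1)$. By dominated convergence, (A.9) tends to $\nu^*f(t)\gamma_1(t)\Omega$. Moreover, $\sqrt{nh}\,\xi^*(t)$ is a sum of independent centred vectors $X_i$ with

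$$|X_i|^2\le C(nh)^{-1}|e_i|^2\sum_jK^*(s_{ij})^2.$$

Continuity of $\Sigma$ makes $\{\eta_i(y):y\in[0,1]\}$ compact in $L^2$. So the conditional laws of $|e_i|^2$ given $\mathcal X$ are uniformly integrable. Since $K^*$ is bounded and square integrable, for every $\epsilon>0$,

$$\sum_iE\big[|X_i|^21\{|X_i|>\epsilon\}\big]\le C\sup_{i,\mathcal X}E\big[|e_i|^21\{|e_i|>c\epsilon\sqrt{nh}\}\mid\mathcal X\big]\to0.$$

The Lindeberg–Feller theorem gives $\sqrt{nh}\,H(t)^{-1}\xi^*(t)\xrightarrow{\mathcal L}N\{0,\Gamma^*(t)\}$, which proves the theorem. ∎

### A.4 Proof of Corollary 3

Since $K^*$ is integrable, $\mathcal A(H^{-1}\xi^*)(t)=n^{-1}\sum_{i,j}C_{ij}(t)\zeta_{ij}$ for uniformly bounded matrices $C_{ij}(t)$ that depend only on $\mathcal X$. Its second moment is $O(1/n)=o(r_n^2)$, uniformly in $t$. Put

$$y=u-H^{-1}\xi^*-\tfrac12\nu_2h^2(\mathcal I+\mathcal A)^{-1}\ddot\alpha.$$

Then $(\mathcal I+\mathcal A)y=(\mathcal I+\mathcal A)u-w_0-\mathcal A(H^{-1}\xi^*)$ is $o_p(r_n)$ at each interior point and in $L^1$. Lemma 2 gives $\|\mathcal Ay\|=o_p(r_n)$, so $y(t)=o_p(r_n)$. The limit law of $\xi^*(t)$ completes the proof. ∎

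### A.5 Proof of Proposition 4

(a) By Plancherel's theorem,

$$2\pi\nu^*=\int|\mathcal FK|^2/\Lambda^2,\qquad 2\pi\nu_0=\int|\mathcal FK|^2.$$

If $K=K^2$ almost everywhere, then $\Lambda=1$. Otherwise $K\le1$ and (3) give $0<\Lambda(\omega)<1$ for all $\omega\ne0$.

(b) For an indicator kernel, $\mathcal S=0$. For the Epanechnikov kernel, we show that $\mathcal S$ is a contraction in a weighted supremum norm.

Let $h\le1/4$. By symmetry assume $t\le1/2$, so that $U_t=[-\tau,1]$ with $\tau=\min(t/h,1)$. Put

$$\mu_r=\int_{-\tau}^1s^r(1-s^2)^2ds,\qquad a=\mu_0-\mu_1^2/\mu_2,\qquad b=\mu_1/\mu_2.$$

Then

$$L_t(s)\{1-K(s)\}=\frac{(1-bs)P(s)}{3a},\qquad P(s)=1+2s^2-3s^4\in[0,\tfrac43].$$

Let $m(\tau)$ be the integral over $U_t$ of the absolute value of this expression.

We have $\mu_0\ge\frac8{15}+\tau-\frac23\tau^3$, $\mu_1=\frac16(1-\tau^2)^3$ and $\mu_2\ge\frac8{105}$. Thus $0\le b\le\frac{35}{16}(1-\tau^2)^3$, and $b\tau<0.53$. As $\tau$ increases, $b$ decreases and $a=\min_\theta\int_{-\tau}^1(1-\theta s)^2(1-s^2)^2ds$ increases. At $\tau=0.4$ we have $(\mu_0,\mu_1,\mu_2)=(0.8927,0.0988,0.0937)$ to four decimals, so there $b>1$ and $a>0.78$.

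*Case $b\le1$.* Then $\tau>0.4$ and $a>0.78$. Since $1-bs\ge0$ and $\int_{-\tau}^1sP\ge0$,

$$m(\tau)\le\frac1{3a}\int_{-1}^1P=\frac{32}{45a}<0.92.$$

*Case $b>1$.* Then $\tau<1/2$, and

$$a\ge\tfrac8{15}+\tau-\tfrac23\tau^3-\tfrac{35}{96}(1-\tau^2)\ge\tau+\tfrac{27}{160}.$$

The integral

$$\int_0^1|1-bs|P(s)\,ds=\frac b2-\frac{16}{15}+\frac1b+\frac1{3b^3}-\frac1{5b^5}$$

is convex in $b$. It equals $17/30$ at $b=1$ and is below $0.52$ at $b=35/16$. The integral over $[-\tau,0]$ is at most $\frac43\tau(1+b\tau/2)\le1.7\tau$. Hence

$$m(\tau)\le\frac{17/30+1.7\tau}{3\tau+81/160}.$$

In both cases $m(\tau)\le1.12$, and $m(\tau)\le0.92$ when $\tau\ge0.1$. In both cases also $(1+b\tau)/a\le6$.

Let $D$ be the set of points of $[0,1]$ at distance less than $h/10$ from an endpoint. The values of $s$ with $t+hs\in D$ form an interval of length at most $0.1$, on which $0\le1-bs\le1+b\tau$. They contribute at most $0.1\cdot\frac49\cdot6<0.27$ to $m(\tau)$. With the weight $q=1+\frac14 1_D$, it follows that

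$$\int_{U_t}|L_t(s)\{1-K(s)\}|\,q(t+hs)\,ds\le m(\tau)+0.0675\le0.99\,q(t).$$

Thus $\|(\mathcal Su)/q\|\le0.99\|u/q\|$, and therefore $\|u\|\le125\|(\mathcal I+\mathcal S)u\|$. ∎
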